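# SHARP CONVERGENCE EXPONENTS FOR THE FLETCHER–REEVES ALGORITHM WITH INDEPENDENT LINE SEARCH ERRORS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A programmed conjugate gradient algorithm ends each line search before the exact minimum is found. If the precision of the search is held fixed and the algorithm is never reinitialized, each error is passed on to all later search directions. One must then ask whether these errors die out or accumulate. Klessig and Polak [1] showed that a fixed precision is enough for the Polak–Ribière algorithm, and they named the Fletcher–Reeves algorithm [2] as one that lacks the property responsible for this. In this paper we determine how fast independent errors accumulate in the Fletcher–Reeves algorithm, and what rate of convergence results.

We consider the problem

(1.1) $$\min\{f(z)\mid z\in\mathbb R^n\},$$

where the Hessian $H(z)$ of $f$ satisfies, for some $0<m\le M<\infty$,

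(1.2) $$m\|y\|^2\le\langle y,H(z)y\rangle\le M\|y\|^2\quad\text{for all }y,z\in\mathbb R^n.$$

We write $\hat z$ for the minimizer and put $\kappa=M/m$.

**(1.3) The Fletcher–Reeves Algorithm with Errors $e_0,e_1,\dots$**

*Step 0:* Given $z_0\ne\hat z$, set $g_0=h_0=-\nabla f(z_0)$ and $i=0$.

*Step 1:* Set $z_{i+1}=z_i+\lambda_ih_i$ and $g_{i+1}=-\nabla f(z_{i+1})$, where $\lambda_i$ is the unique number for which

(1.4) $$\langle g_{i+1},h_i\rangle=e_i\|g_i\|^2 .$$

*Step 2:* Stop if $g_{i+1}=0$. Otherwise set

(1.5) $$h_{i+1}=g_{i+1}+\frac{\|g_{i+1}\|^2}{\|g_i\|^2}\,h_i ,$$

increase $i$ by one and return to Step 1. □

Exact searches correspond to $e_i=0$. If $|e_i|\le\delta<1/2$ for all $i$, then every $h_i$ is a descent direction, and each search reduces the modulus of the slope to at most $\delta/(1-\delta)$ times its initial value. For a quadratic, the relative error in $\lambda_i$ is $-e_i/(1+e_{i-1})$, where $e_{-1}=0$.

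Let $\theta_i$ be the angle between $g_i$ and $h_i$. For the Polak–Ribière algorithm the following is known.

**(1.6) Theorem (Klessig–Polak [1]):** Suppose that $f$ is twice continuously differentiable and satisfies (1.2). Consider Implementation I of [1], which ends a search once $|\langle g_{i+1},h_i\rangle|\le\delta_i\|g_{i+1}\|\|h_i\|$ and reduces $\delta_i$ adaptively. On an infinite run the $\delta_i$ stay bounded away from zero, $z_i\to\hat z$, and for some $\rho>0$ and all $i$,

(1.7) $$\cos\theta_i\ge\rho .\qquad\square$$

The decrease estimate in their proof also gives linear convergence.

The Fletcher–Reeves algorithm is globally convergent with exact searches (Zoutendijk [3]) and with strong Wolfe searches of parameter less than $1/2$ (Al-Baali [4]). Powell [5] observed that once $\theta_i$ is close to a right angle it tends to stay so, and Gilbert and Nocedal [6] extended this observation to inexact searches. It explains why a jam persists, but not how often jams occur or how deep they become. The rate results of Crowder and Wolfe [7] and Powell [8] for quadratics, and the worst case bounds of Das Gupta, Freund, Sun and Taylor [9], concern exact searches. Those of Lenard [10] require reinitialization. We know of no published result that determines the rate of convergence of (1.3) under errors of fixed size.

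**(1.8) Assumptions:**

(i) $n\ge2$, $f$ is real analytic and satisfies (1.2), and $A=H(\hat z)$ has distinct eigenvalues $a_1<\dots<a_n$.

(ii) The $e_i$ are independent with a common law $p$. This law has a bounded density, is concentrated on $[-\delta,\delta]$, and gives positive probability to $(0,\delta]$. Its mean need not be zero.

(iii) $\delta\le\delta_0(n,\kappa)$, the constant of Lemma (2.9). If $f$ is quadratic, any $\delta<1/2$ is allowed. □

Our main results are Theorems (3.1) and (4.1). The first shows that under (1.8), for almost every $z_0$ and with probability one,

(1.9) $$\|z_k-\hat z\|=\exp\big(-k^{\alpha+o(1)}\big),\qquad \alpha=\begin{cases}3/4,&n=2,\\ 1/2,&n\ge3.\end{cases}$$

Thus for $n\ge3$, obtaining $D$ correct digits takes $D^{2+o(1)}$ iterations, however small $\delta$ may be. The same theorem shows that $\cos\theta_k=k^{-1/4+o(1)}$ for most $k$, in every dimension.

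The second theorem concerns quadratics. For $n\le5$ and small $\rho$, the number of the first $k$ iterations that satisfy (1.7) is $k^{(5-n)/4+o(1)}$. For $n\ge6$, only finitely many iterations satisfy it.

The exponents can be guessed as follows. A quantity $W$, with $1+W$ comparable to $\cos^{-2}\theta$, moves like a random walk and so reaches size $\sqrt k$. On a quadratic the iteration preserves a volume, in which $\{W\le R\}$ has measure proportional to $R^{(n-1)/2}$. Each step gains about $1/(1+W)$ digits. If the run spreads evenly over $\{W\le\sqrt k\}$, then (1.9) follows.

Section 2 proves that the progress is at least this large. Section 3 proves the harder half: the run cannot linger in a small part of the available volume.

## 2. A LOWER BOUND ON THE PROGRESS OF THE ALGORITHM

We assume (1.8) from now on, and choose coordinates so that $\hat z=0$, $f(0)=0$ and $A$ is diagonal. The point $z_0$ ranges over a compact subset of $\mathbb R^n\setminus\{0\}$. Positive constants $c,C$ may depend on this set, on $f$ and on $p$. The sign $\asymp$ denotes two-sided bounds with constants depending only on $\kappa$. We put $\zeta_i=0$ if $f$ is quadratic, and $\zeta_i=\|z_i\|$ otherwise.

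With $u_i=h_i/\|g_i\|^2$, relations (1.4) and (1.5) become

(2.1) $$\langle g_{i+1},u_i\rangle=e_i,\qquad u_{i+1}=u_i+\frac{g_{i+1}}{\|g_{i+1}\|^2},\qquad\langle g_i,u_i\rangle=1+e_{i-1}.$$

Almost surely no $e_i$ is zero, so the algorithm never stops.

**(2.2) Definition:** Let $x_i$ be the minimizer of $f$ on the line $z_i+\mathbb Ru_i$, and let $r_i=-\nabla f(x_i)$. The *state* is the point $S_i=(r_i,u_i)$ of
$$\Xi=\{(r,u)\mid u\ne0,\ \langle r,u\rangle=0\}.$$
On $\Xi$ we put $W=\|r\|^2\|u\|^2$ and $s=\log\|u\|$. Their values at $S_i$ are $W_i$ and $s_i$. □

Since $\nabla f$ is a diffeomorphism, each $(r,u)\in\Xi$ determines a line with direction $u$, and the minimizer $x$ on that line. Let $z$ be the point of the line at *level* $b$, meaning that $g=-\nabla f(z)$ satisfies $\langle g,u\rangle=b$. If $\bar H$ is the mean of $H$ over $[x,z]$, then

(2.3) $$z=x-\frac{b\,u}{\langle u,\bar Hu\rangle},\qquad g=r+\frac{b\,\bar Hu}{\langle u,\bar Hu\rangle}.$$

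Since $\|g\|\|u\|\ge|b|$ and $\|g-r\|\|u\|\le\kappa|b|$, we have

(2.4) $$\|g\|^2\|u\|^2\asymp W+b^2 .$$

**(2.5) Lemma:** For all $i$,

(2.6) $$\cos^{-2}\theta_i\asymp\|g_i\|^2\|u_i\|^2\asymp1+W_i,$$

(2.7) $$\log(1/\|z_i\|)=s_i-\tfrac12\log(1+W_i)+O(1),$$

(2.8) $$\frac{c}{1+W_i}\le s_{i+1}-s_i\le\frac{C\log(2/|e_i|)}{1+W_i}.$$

The bounds (2.8) hold for a step from any point of $\Xi$.

*Proof:* Relation (2.6) is (2.4) with $b=1+e_{i-1}$. It implies (2.7), because $m\|z_i\|\le\|g_i\|\le M\|z_i\|$. By (2.1),
$$\frac{\|u_{i+1}\|^2}{\|u_i\|^2}=1+\frac{1+2e_i}{\|g_{i+1}\|^2\|u_i\|^2},$$
and (2.8) follows from (2.4) with $b=e_i$. □

We shall use the quantities
$$K=\langle x,u\rangle,\qquad N=2f(x)\|u\|^2+K,\qquad \tau(u)=\frac{\|u\|^2}{\langle u,Au\rangle},\qquad\omega(r)=\frac{\langle r,A^{-1}r\rangle}{\|r\|^2},$$
with $\omega(0)=1/M$. On $\Xi$ we have $|K|\le\sqrt W/m$ and $W/M\le N-K\le W/m$. The vanishing of $N$ for exact searches on a quadratic goes back to Hestenes and Stiefel [11].

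**(2.9) Lemma:** There is a $\delta_0(n,\kappa)>0$ such that under (1.8)(iii), for every sequence of errors in $[-\delta,\delta]$,

(2.10) $$W_k\le C(1+k),\qquad\zeta_k\le C(1+k)^{-n-5}.$$

*Proof:* Suppose first that $f$ is not quadratic, and require $\delta_0^2\le1/(8\kappa)$. Comparing $f(z_i)$ and $f(z_{i+1})$ with $f(x_i)$, and using (2.6), we obtain

(2.11) $$f(z_i)-f(z_{i+1})\ge\Big(\frac{(1+e_{i-1})^2}{2M}-\frac{e_i^2}{2m}\Big)\frac1{\|u_i\|^2}\ge\frac{c_1f(z_i)}{1+W_i},$$

where $c_1>0$ depends only on $\kappa$. In particular, $H=A+O(\zeta_i)$ on the segments joining $x_i$, $z_{i+1}$ and $x_{i+1}$.

Regard $K$ and $N$ as functions of a point and a direction. The following statements hold up to errors $O(\zeta_i)$.

- By (2.3), moving from the minimizer on a line to level $b$ adds $-b\tau(u)$ to $K$ and $(b^2-b)\tau(u)$ to $N$.
- At level $e$, replacing $u$ by $u+g/\|g\|^2$ adds $-\omega(g)$ to $K$ and $(1+2e)\omega(g)-\omega(g)$ to $N$.

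Writing $\tau_i=\tau(u_i)$, we conclude that

(2.12) $$N_{i+1}-N_i=e_i\big[2\omega(g_{i+1})-(1-e_i)\tau_i-(1+e_i)\tau_{i+1}\big]+O(\zeta_i),$$

(2.13) $$K_{i+1}-K_i=-e_i\tau_i-\omega(g_{i+1})+(1+e_i)\tau_{i+1}+O(\zeta_i).$$

For a quadratic these identities are exact, for any $\delta<1/2$. In both cases (2.12) gives $W_k\le C(1+k)$, which settles the quadratic case.

Otherwise, (2.11) now shows that $\zeta_k\to0$, uniformly over the runs considered. The bracket in (2.12) has modulus at most $2/m$, so $W_k\le4\kappa\delta k+o(k)$ uniformly. Substituting this in (2.11) gives $f(z_k)\le C(1+k)^{-c_1/(5\kappa\delta)}$. It remains to take $\delta_0$ small enough. □

If $\sum|e_i|<\infty$, then (2.10) and (2.12) show that $W_i$ is bounded. In that case (1.7) holds and the convergence is at least linear. The slow rate (1.9) is therefore due to the errors.

**(2.14) Definition:** For $0<|e|\le\delta$, let $F_e:\Xi\to\Xi$ be the map for which $S_{i+1}=F_{e_i}(S_i)$. It slides along the line from level $0$ to level $e$, adds $g/\|g\|^2$ to $u$, and slides along the new line from level $1+e$ to level $0$. Each stage is invertible, so $F_e$ is an analytic diffeomorphism. For the function $\frac12\langle z,Az\rangle$ we denote this map by $T_e$. It is given by

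(2.15) $$g=r+\frac{e\,Au}{\langle u,Au\rangle},\qquad u'=u+\frac g{\|g\|^2},\qquad r'=g-\frac{(1+e)Au'}{\langle u',Au'\rangle}.$$

The map $T_e$ commutes with the scalings $(r,u)\mapsto(tr,u/t)$, $t>0$. Hence it also acts on
$$\Omega=\{(r,u)\in\Xi\mid\|u\|=1\}$$
through the projection $\pi(r,u)=(\|u\|r,\ u/\|u\|)$.

Let $\mu$ be the measure on $\Omega$ given by surface measure in $u$ and Lebesgue measure in $r\in u^\perp$. Identify $\Xi$ with $\Omega\times\mathbb R$ by means of $(\pi,s)$, and put $\tilde\mu=\mu\times ds$. Finally, put $d=(n-1)/2$, so that $\mu(W\le R)$ is proportional to $R^d$. □

**(2.16) Lemma:** The Jacobian of $F_{e_i}$ at $S_i$, relative to $\tilde\mu$, is $\exp O(\zeta_i)$. Each $T_e$ preserves $\mu$.

*Proof:* Disintegrate Lebesgue measure $dr\,du$ along the level sets of $\langle r,u\rangle$. Polar coordinates in $u$ show that the measure obtained at level $0$ is $\tilde\mu$.

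The middle stage of $F_e$ is a shear that raises $\langle r,u\rangle$ by one. It therefore carries the measure at level $e$ to the measure at level $1+e$.

For the sliding stages, substitute $r=-\nabla f(z)$. At any level, the measure has density
$$\frac{\|u\|\det H(z)}{\langle u,H(z)u\rangle}$$
with respect to $du$ times Lebesgue measure on the lines parallel to $u$. Sliding fixes $u$ and the line, and multiplies this density by $\exp O(\zeta_i)$. This proves the first assertion.

In particular $T_e$ preserves $\tilde\mu$. Since it commutes with translations in $s$, it preserves $\mu$. □

The initial states fill only an $n$-dimensional subset of the $(2n-1)$-dimensional manifold $\Xi$. The first $n-1$ errors supply the missing dimensions.

**(2.17) Lemma:** The map $\Psi:(z_0,e_0,\dots,e_{n-2})\mapsto S_{n-1}$ has a nonzero Jacobian almost everywhere on the set where $z_0\ne0$ and $0<|e_i|<\delta$.

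*Proof:* Suppose first that $f$ is quadratic. For $t>0$ put $B=(A+tI)^{-1}$ and
$$N^t(r,u)=\langle r,Br\rangle\langle u,ABu\rangle+t\langle r,Bu\rangle^2-\langle r,Bu\rangle .$$
Generating functions of this kind are familiar from integrable maps; see Moser and Veselov [12]. Expanding with $AB=I-tB$ gives two rules.

- Sliding from level $0$ to level $b$ adds $(b^2-b)\langle u,ABu\rangle/\langle u,Au\rangle$ to $N^t$.
- The middle stage at level $e$ adds $2e\langle g,Bg\rangle/\|g\|^2$ to $N^t$.

Starting from the pair $(g_0,0)$, these rules give $N^t(S_0)=0$. The $i$th later increment contains the factor $e_i$.

Take $g_0=(1,\varepsilon,\dots,\varepsilon^{n-1})$ with $\varepsilon>0$, and all errors zero. Then $g_1,\dots,g_{n-1}$ are nonzero, so $\Psi$ extends analytically to a neighborhood of this point. At this point $\partial N^t(S_{n-1})/\partial z_0=0$, and
$$\frac{\partial N^t(S_{n-1})}{\partial e_i}=\sum_{j=1}^n\frac{y_{ij}}{a_j+t},\qquad y_{ij}=\frac{2g_{i+1,j}^2}{\|g_{i+1}\|^2}-\frac{a_ju_{i,j}^2}{\langle u_i,Au_i\rangle}-\frac{a_ju_{i+1,j}^2}{\langle u_{i+1},Au_{i+1}\rangle}.$$

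As $\varepsilon\to0$, the span of $g_0,\dots,A^ig_0$ tends to the span of the first $i+1$ coordinate axes. Up to scale, the $g_i$ and $u_i$ are obtained from these vectors by orthogonalization and by $A$-orthogonalization. Hence the directions of both $g_i$ and $u_i$ tend to axis $i+1$. The row $(y_{ij})_j$ therefore tends to the difference of coordinate vectors $i+2$ and $i+1$. For small $\varepsilon$ these $n-1$ rows are independent.

The functions $1/(a_j+t)$ are independent, so a null vector of the derivative of $\Psi$ has no component in the errors. It has no component in $z_0$ either, because $z_0\mapsto S_0$ is an immersion and $T_0$ is a local diffeomorphism where $r\ne0$. Thus the Jacobian is nonzero at $(z_0,0)$.

For general $f$, the functions $t^{-2}f(tz)$ tend to $\frac12\langle z,Az\rangle$ as $t\to0$, with all derivatives, on compact sets. Their runs are rescaled runs for $f$. Hence, for small $t$, the Jacobian for $f$ is nonzero on a neighborhood of $(tz_0,0)$.

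In either case the neighborhood meets every connected component of the set in the lemma, since these components are labelled by the signs of the $e_i$. The Jacobian is analytic on each component, and the lemma follows. □

**(2.18) Convention:** Up to a null set, the set in Lemma (2.17) is covered by countably many closed balls, contained in it, on which $\Psi$ is a diffeomorphism. By Fubini's theorem, it suffices to prove our almost sure statements when $(z_0,e_0,\dots,e_{n-2})$ is uniformly distributed on one such ball.

We fix the ball and renumber the iterations so that time $n-1$ becomes time $0$. Then $S_0$ is independent of $e_0,e_1,\dots$ and has a bounded density with compact support. We denote by $q_i$ the density of $S_i$ relative to $\tilde\mu$. □

**(2.19) Lemma:** Conditionally on any values of $e_0,\dots,e_{i-1}$, the density of $S_i$ is at most $C$. Moreover, $\sum_{i\ge0}q_i\le C$.

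*Proof:* By (2.10) and Lemma (2.16), the products of the Jacobians along a run lie in $[1/C,C]$. This proves the first assertion. It also gives
$$q_i(y)\le C\,\mathbb P\big(F_{e_0}^{-1}\cdots F_{e_{i-1}}^{-1}y\in\operatorname{supp}q_0\big).$$
The errors are exchangeable, so we may reverse their order. Thus $\sum_iq_i(y)$ is at most $C$ times the expected number of visits to $\operatorname{supp}q_0$ by the chain $y_0=y$, $y_{i+1}=F_{e_i}^{-1}y_i$.

By (2.8), $s$ decreases along this chain, and it decreases by at least $c$ at each step that ends in $\operatorname{supp}q_0$. Since $s$ is bounded on that set, the number of visits is bounded. □

**(2.20) Lemma:** For large $k$, with probability at least $1-k^{-2}$,
$$\max_{i\le k}W_i\le C\sqrt{k\log k}.$$

*Proof:* Consider one step from a state with large $W$, and rescale so that $\|u\|=1$. Put $a=Au/\langle u,Au\rangle$. By (2.3),
$$g=r+ea+O(\zeta),\qquad u'=u+r/\|r\|^2+O(W^{-1}),\qquad r'=r-a+O(W^{-1/2}+\zeta).$$
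Define $\dot\omega=-\langle\nabla\omega(r),a\rangle$ and $\dot\tau=\langle\nabla\tau(u),r\rangle/\|r\|^2$. Neither depends on $e$. Since $\omega$ and $\tau$ are homogeneous of degree zero, up to $O(W^{-1}+\zeta)$ we have
$$\omega(g)=\omega(r)-e\dot\omega,\qquad\omega(r')=\omega(r)+\dot\omega,\qquad\tau(u')=\tau(u)+\dot\tau .$$
To the same accuracy, (2.12) and (2.13) read
$$N'-N=2e(\omega-\tau)-2e^2\dot\omega-(e+e^2)\dot\tau,\qquad K'-K=\tau-\omega+e\dot\omega+(1+e)\dot\tau .$$

Let $p_1$ and $p_2$ be the first two moments of $p$, and put
$$L=N+2p_1K+2(p_2-p_1^2)\,\omega(r)+(p_2-p_1-2p_1^2)\,\tau(u).$$
All the displayed terms cancel in the conditional mean of $L'-L$. Hence, for all values of $W_i$,
$$|L_{i+1}-L_i|\le C,\qquad\big|\mathbb E(L_{i+1}-L_i\mid\text{past})\big|\le\frac C{1+W_i}+C\zeta_i .$$
We also have $cW-C\le L\le CW+C$.

By Azuma's inequality, with probability at least $1-k^{-2}$ the martingale part of $L$ has modulus at most $C\sqrt{k\log k}$ up to time $k$. Given $i\le k$, let $j\le i$ be the last index with $W_j\le\sqrt k$. Then $L_j\le C\sqrt k$, and the conditional means between times $j$ and $i$ add up to at most $C\sqrt k$. Hence $L_i\le C\sqrt{k\log k}$. □

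**(2.21) Theorem:** Suppose that (1.8) holds. For almost every $z_0$, with probability one,
$$W_k=O(\sqrt{k\log k}),\qquad\log(1/\|z_k\|)\ge k^{\alpha-o(1)},$$
where $\alpha$ is given by (1.9).

*Proof:* The first assertion follows from Lemma (2.20) and the Borel–Cantelli lemma. By (2.7), it remains to bound $s_k$ from below. From (2.8) we get $s_k\ge c\sqrt{k/\log k}$ for large $k$, which settles the case $n\ge3$.

Let $n=2$, $R=C\sqrt{k\log k}$ and $0<\varepsilon<3/4$. If $\max_{i\le k}W_i\le R$ and $s_k\le k^{3/4-\varepsilon}$, then $S_0,\dots,S_k$ all lie in the set
$$\{W\le R,\ -C\le s\le k^{3/4-\varepsilon}\}.$$
By Lemma (2.19), the expected number of visits to this set is at most $CR^{1/2}k^{3/4-\varepsilon}$. So the event has probability at most $Ck^{-\varepsilon}(\log k)^{1/4}$. This is summable over $k=2^j$, and $s_k$ is increasing, so the result follows. □

## 3. THE SHARP EXPONENTS

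Let $\Gamma_k(\rho)$ be the number of indices $i\le k$ for which (1.7) holds.

**(3.1) Theorem:** Suppose that (1.8) holds. For almost every $z_0$, the following statements hold with probability one.

(a) $\log(1/\|z_k-\hat z\|)=k^{\alpha+o(1)}$, where $\alpha=3/4$ if $n=2$ and $\alpha=1/2$ if $n\ge3$.

(b) For every $\varepsilon>0$, $\cos\theta_k\ge k^{-1/4-\varepsilon}$ for all large $k$, and $\cos\theta_k\le k^{-1/4+\varepsilon}$ for all $k$ outside a set of density zero.

(c) For every $\rho>0$, $\Gamma_k(\rho)\le k^{\max(5-n,0)/4+o(1)}$.

*Proof:* We shall show below that for $0<\beta<\min(d,2)$, $k\ge2$ and $R\ge1$,

(3.2) $$\frac1k\sum_{k\le i<2k}\mathbb P(W_i\le R)\le C_\beta\Big(\frac{R^2\log k}k\Big)^{\beta/2}.$$

Assume this for the moment. The error $e_i$ is independent of $W_i$, and $\mathbb E\log(2/|e_i|)<\infty$. Take $\beta<\min(d,1)$ and sum (3.2) over dyadic values of $R$. By (2.8),
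$$\mathbb E(s_{2k}-s_k)\le C\sum_{k\le i<2k}\mathbb E\frac1{1+W_i}\le Ck^{1-\beta/2}(\log k)^{\beta/2}.$$
Markov's inequality and the Borel–Cantelli lemma along $k=2^j$ give $s_k\le k^{1-\beta/2+o(1)}$ almost surely. As $\beta\uparrow\min(d,1)$, the exponent tends to $\alpha$. Together with (2.7) and Theorem (2.21), this proves (a).

The first half of (b) follows from (2.6) and Theorem (2.21). For the second half we may assume $\varepsilon<1/4$, and we apply the same dyadic argument to (3.2) with $R=Ck^{1/2-2\varepsilon}$. For (c) we apply it with $R$ fixed and let $\beta\uparrow\min(d,2)$. □

The rest of this section establishes (3.2). We first show that the time-averaged law of the state is almost invariant under almost every individual map $T_e$. We then classify the measures that can arise as limits of almost invariant ones.

The use of entropy production to control a time-averaged law follows Guo, Papanicolaou and Varadhan [13]. To rule out concentration near invariant subspaces we pass to a projective line, an idea due to Furstenberg [14].

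Fix an index $l$. Each stage of (2.15), and also $\pi$, multiplies the pair $(r_l,u_l)$ by an invertible $2\times2$ matrix that depends smoothly on the state. Here and below, the subscripts $j$ and $l$ on $r$ and $u$ denote coordinates. Let the same matrices act on an auxiliary direction $[\xi]$ in the real projective line $P^1$. This defines the *$l$th lift* of $T_e$, a diffeomorphism of $\Omega\times P^1$ that preserves the graph $[\xi]=[r_l:u_l]$.

For $\varphi\in C_c^\infty(\Omega\times P^1)$ and $\sigma\ge1$, define $\mu$-almost everywhere
$$\varphi_\sigma(r,u)=\varphi\big(r/\sigma,\ u,\ [r_l/\sigma:u_l]\big).$$

**(3.3) Definition:** A sequence of probability measures $\nu_k\ll\mu$ on $\Omega$ is *almost invariant with defects* $\eta_k>0$ if there are functions $D_k(e)\ge0$, with $\int D_k^2\,dp\le\eta_k$, such that

(3.4) $$\Big|\int(\varphi_\sigma\circ T_e-\varphi_\sigma)\,d\nu_k\Big|\le C\Big(D_k(e)\,\nu_k(\varphi_\sigma\ne0)^{1/2}+D_k(e)^2+\eta_k\Big)$$

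for all $l$, $\varphi$, $\sigma\ge1$ and $0<|e|\le\delta$. The constant may depend on $\varphi$ and $e$, but not on $k$ or $\sigma$. □

Let $d_H(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ be the squared Hellinger distance between two probability measures. It is jointly convex. It is bounded by the relative entropy, and also by $\int|d\nu-d\nu'|$. For any measurable set $E$, the Schwarz inequality gives

(3.5) $$\int_E|d\nu-d\nu'|\le d_H\big(2\,\nu(E)^{1/2}+d_H\big).$$

**(3.6) Lemma:** For $k\ge2$, let $\tilde\nu_k$ be the average of the laws of $S_k,\dots,S_{2k-1}$, and let $\nu_k$ be its image under $\pi$. Then $\nu_k$ is almost invariant with defects $\eta_k=C(\log k)/k$.

*Proof:* Let $\mathcal H_i=-\int q_i\log q_i\,d\tilde\mu$. Lemma (2.19) gives $\mathcal H_i\ge-C$. For $i\le2k$ we have $W_i\le Ck$ by (2.10), and $\mathbb E|s_i|\le Ck$ by (2.8). Comparing $q_i$ with the probability density proportional to $\mathbf 1_{W\le Ck}\exp(-|s|/k)$, we get $\mathcal H_i\le C\log k$.

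Let $q_{i,e}$ be the density of $F_e(S_i)$, so that $q_{i+1}=\int q_{i,e}\,dp(e)$. By Lemma (2.16), the entropy of $q_{i,e}$ is $\mathcal H_i+O(\mathbb E\zeta_i)$. Hence
$$\iint q_{i,e}\log\frac{q_{i,e}}{q_{i+1}}\,d\tilde\mu\,dp(e)=\mathcal H_{i+1}-\mathcal H_i+O(\mathbb E\zeta_i).$$
The sum of these quantities over $k\le i<2k$ is at most $C\log k$. Shifting the time window by one changes $\tilde\nu_k$ by a signed measure of total variation at most $2/k$. By convexity and the triangle inequality, $D_k(e)=d_H\big((F_e)_*\tilde\nu_k,\tilde\nu_k\big)$ therefore satisfies
$$\int D_k^2\,dp\le C(\log k)/k .$$

By (3.5), this proves (3.4) with $\pi F_e(S_i)$ in place of $T_e\pi(S_i)$. It remains to show that the replacement changes the mean of $\varphi_\sigma$ by $O(1/k)$. Fix $e$, and allow constants to depend on it.

Compare (2.3) with (2.15), using $\|g\|\|u\|\ge|e|$ and $\|u'\|\ge\|u\|$. The two points differ by at most
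$$C\zeta_i(1+W_i)^{1/2}\le Ck^{-n-4}.$$
The variable $F_e(S_i)$ has density at most $C$, and satisfies $W\le Ck$ and $\mathbb E|s|\le Ck$. Treating the event $|s|>k^2$ separately, we find that $\pi F_e(S_i)$ satisfies $|u_l|\le k^{-n-3}$ with probability at most
$$C/k+Ck^{-n-3}k^dk^2\le C/k .$$
Where $|u_l|\ge k^{-n-3}/2$, the gradient of $\varphi_\sigma$ is $O(k^{n+3})$, uniformly in $\sigma\ge1$. The change in the mean is thus $O(1/k)$. □

The next lemma deals with limits on bounded ranges of $W$.

**(3.7) Lemma:** Let $\nu$ be a finite measure on $\Omega$. Suppose that, for each $l$, it is the projection of a measure on $\Omega\times P^1$ that is invariant under the $l$th lift of $T_e$ for $p$-almost every $e$. Then $\nu=0$.

*Proof:* Let $\psi(u)=\langle u,Au\rangle/\|u\|^2$. Formulas (2.15) make sense for all $e>0$. For $\|u\|=1$ they give
$$\psi(u')-\psi(u)=\frac{2\langle g,Au\rangle+\psi(g)-(1+2e)\psi(u)}{\|g\|^2+1+2e},\qquad\|g\|^2\asymp\|r\|^2+e^2 .$$
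A small complex relative change in $e$ produces a small relative change in $g$, uniformly on $\Omega$. So the right side extends holomorphically, with a uniform bound, to a neighborhood of each $e>0$.

Consequently $\int(\psi(u')-\psi(u))\,d\nu$ is analytic for $e\in(0,\infty)$. By (1.8)(ii) it vanishes on a set of positive measure, and hence it vanishes identically. Multiply it by $e$ and let $e\to\infty$. Dominated convergence gives
$$\int\psi(u)\Big(1-\frac{\psi(u)^2}{\|Au\|^2}\Big)d\nu=0 .$$
Thus $u$ is an eigenvector of $A$, $\nu$-almost everywhere.

Take one $e>0$ for which $T_e$ preserves $\nu$. Then, almost everywhere,
$$u'=\Big(1+\frac e{\|g\|^2}\Big)u+\frac r{\|g\|^2}$$
is also an eigenvector. It is not orthogonal to $u$, so it is parallel to $u$, and therefore $r=0$. Hence $\nu$ is carried by the $2n$ points $(0,u)$ with $u$ a unit eigenvector. These are fixed points of $T_e$ for $e>0$.

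At such a point, with eigenvalue $a_j$, choose $l\ne j$ and put $b=a_l/a_j\ne1$. By (2.15), the $l$th lift acts on the fibre by the matrix
$$\begin{pmatrix}(1+e-b)/e& b(1-b)\\ 1/(e+e^2)&(e+b)/(1+e)\end{pmatrix}.$$
Integrating trigonometric polynomials on $P^1$ and continuing analytically, we see that the measure on the fibre is invariant for every $e>0$. It is then invariant under the limit as $e\to\infty$, which is a nontrivial shear. So it is concentrated at $[1:0]$. The displayed matrix does not fix $[1:0]$, and therefore the measure is zero. □

We turn to large $W$. Let $\Omega^\circ=\Omega\cap\{r\ne0\}$, and write
$$X=\|r\|^2,\qquad Y=\langle u,Au\rangle,\qquad Z=\langle r,Au\rangle .$$
On the space of pairs $(r,u)$ consider the vector fields
$$U_1=(0,\ r/X),\qquad U_2=(-Au/Y,\ 0),\qquad\Lambda=(-Ar,\ Au).$$
Put $U=U_1+U_2$ and $V=[U_1,U_2]$. Direct differentiation gives

(3.8) $$XY\,V=\Lambda-2ZU,\qquad U(XY)=0,\qquad V(XY)=-2\,UZ=2\Big(\frac{\|Au\|^2}Y-\frac{\langle r,Ar\rangle}X\Big).$$

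The fields $U$, $V$ and $\Lambda$ preserve $\langle r,u\rangle$ and commute with the scalings, so they descend to $\Omega^\circ$. They act on each coordinate pair through $2\times2$ matrices, so they have lifts just as $T_e$ has. The identities (3.8) hold for the lifts as well.

In the variables $(r/\sigma,u)$, the map (2.15) is the flow of $U_2$ for time $-e/\sigma$, followed by that of $U_1$ for time $1/\sigma$, followed by that of $U_2$ for time $(1+e)/\sigma$. Hence, for $\varphi\in C_c^\infty(\Omega^\circ\times P^1)$ and $\sigma\to\infty$,

(3.9) $$\begin{aligned}\varphi_\sigma\circ T_e-\varphi_\sigma&=\sigma^{-1}(U\varphi)_\sigma+O(\sigma^{-2}),\\ \varphi_\sigma\circ T_e-\varphi_\sigma\circ T_{e'}&=(e-e')\,\sigma^{-2}(V\varphi)_\sigma+O(\sigma^{-3}).\end{aligned}$$

The remainders are uniform. They vanish unless $W/\sigma^2$ lies in a fixed compact subset of $(0,\infty)$, since $T_e^{-1}$ is a product of three short flows of the same kind.

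**(3.10) Lemma:** Let $\nu$ be a Radon measure on $\Omega^\circ$. Suppose that, for each $l$, it is the projection of a measure $\nu^l$ on $\Omega^\circ\times P^1$ such that the $l$th lifts satisfy
$$\int U\varphi\,d\nu^l=\int V\varphi\,d\nu^l=0\quad\text{for all }\varphi\in C_c^\infty(\Omega^\circ\times P^1).$$
Then $\nu(W\in RJ)=R^d\,\nu(W\in J)$ for all $R>0$ and all intervals $J\subset(0,\infty)$.

*Proof:* By (3.8), $\Lambda\varphi=V(XY\varphi)+U(2Z\varphi)$, so $\int\Lambda\varphi\,d\nu^l=0$. The flow of $\Lambda$ is complete because $\Lambda$ is linear. That of $U$ is complete on $\Omega^\circ$ because it preserves $XY$. Hence both flows preserve $\nu$ and every $\nu^l$.

For $I\subset\{1,\dots,n\}$ with $|I|\ge2$, let $\Omega_I$ be the set of points of $\Omega^\circ$ at which $(r_j,u_j)\ne0$ exactly when $j\in I$. These manifolds partition $\Omega^\circ$ and are invariant under both flows. Let $\mu_I$ be the analogue of $\mu$ in the coordinates $I$. Since $U$ and $\Lambda$ are divergence free in these coordinates, they preserve $\mu_I$.

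Let $U^t$ be the pullback of $U$ by the time $t/2$ flow of $\Lambda$. It preserves all the measures just mentioned. At a point $(r,u)$, it acts on the $j$th pair by the matrix

(3.11) $$\begin{pmatrix}0&-a_jQ_j(t)\\P_j(t)&0\end{pmatrix},\qquad P_j(t)=\frac{\exp(-ta_j)}{X(t)},\quad Q_j(t)=\frac{\exp(ta_j)}{Y(t)},$$

where $X(t)=\sum r_j^2\exp(-ta_j)$ and $Y(t)=\sum a_ju_j^2\exp(ta_j)$.

*Regular points.* Let $j_1=\min I$ and $j_2=\max I$. Call a point of $\Omega_I$ *regular* if $r_ju_j\ne0$ for all $j\in I$, and if there are two disjoint closed vertical strips in the complex plane such that
$$|X(t)|\ge c\big(|\exp(-ta_{j_1})|+|\exp(-ta_{j_2})|\big)\quad\text{outside the first strip,}$$
$$|Y(t)|\ge c\big(|\exp(ta_{j_1})|+|\exp(ta_{j_2})|\big)\quad\text{outside the second strip.}$$
We claim that the two flows can carry any point of $\Omega_I$ to a regular point.

Consider first a point $y^*\in\Omega_{\{j_1,j_2\}}$ whose four coordinates are nonzero. There $r_{j_1}u_{j_1}=-r_{j_2}u_{j_2}$. The two terms of $X(t)$ have equal modulus when
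$$\exp\big((a_{j_2}-a_{j_1})\operatorname{Re}t\big)=r_{j_2}^2/r_{j_1}^2 .$$
For $Y(t)$ the corresponding condition has its right side multiplied by $a_{j_1}/a_{j_2}\ne1$. The two vertical lines are distinct, so the two inequalities hold at $y^*$. They persist at points of $\Omega_I$ where the directions of $r$ and $u$ are close to those at $y^*$, because each intermediate exponential is dominated by the sum of the two extreme ones.

Now start from any point of $\Omega_I$. A short flow along $U$ makes all $r_j$ and $u_j$, $j\in I$, nonzero. A long flow along $\Lambda$ then brings the directions of $r$ and $u$ arbitrarily close to axes $j_1$ and $j_2$. From that limiting position, a short flow along $U$ leads to a point of the type $y^*$. Up to a change of time, the motion of the directions under $U$ does not depend on $\|r\|$. By continuity, we therefore reach points of $\Omega_I$ at which the two inequalities hold. A last short flow along $U$ makes all coordinates in $I$ nonzero. This proves the claim.

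*Relations at a regular point.* Let $j$ range over $I$, together with one index $l\notin I$ if there is one. Suppose that $\sum c_jP_j(t)=\sum c_j'Q_j(t)$ for all real $t$.

If $a_l$ lies outside $[a_{j_1},a_{j_2}]$, then $P_l$ is unbounded at only one end of the real axis and $Q_l$ only at the other, while all remaining terms are bounded. In that case $c_l=c_l'=0$.

In every case, then, each side of the relation is bounded and holomorphic outside its own strip. The two sides define a bounded entire function, which is constant by Liouville's theorem. Since the $a_j$ are distinct, the relation must be a multiple of

(3.12) $$\sum_{j\in I}r_j^2P_j=\sum_{j\in I}a_ju_j^2Q_j .$$

Finite linear combinations of the fields $U^t$ therefore realize, at the regular point, all values of $(P_j,Q_j)$ in (3.11) that satisfy (3.12).

*The measure on $\Omega_I$.* Condition (3.12) expresses tangency to $\langle r,u\rangle=0$. As $r_ju_j\ne0$, the $U^t$ span the tangent space of $\Omega_I$ at a regular point, and hence near it. They preserve both $\mu_I$ and the restriction of $\nu$ to $\Omega_I$. Near the point, this restriction is therefore a constant multiple of $\mu_I$. The flows transport the conclusion to every point of $\Omega_I$. Thus $\nu$ is a constant multiple of $\mu_I$ on each component of $\Omega_I$.

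*Proper subsets $I$ carry no mass.* Suppose that $l\notin I$, and let $y$ be a regular point in a given component. The values $P_l$ and $Q_l$ are not constrained by (3.12). Hence the lifted fields $U^t$ span the tangent space of $\Omega_I\times P^1$ along $\{y\}\times P^1$.

Near this fibre, regard the restriction of $\nu^l$ as a distribution $\chi$ relative to $\mu_I\times d\vartheta$, where $\vartheta$ is the angle on $P^1$. Invariance expresses each first derivative of $\chi$ as a smooth multiple of $\chi$. So $\chi$ is a smooth function.

Choose a combination of the $U^t$ for which, at $y$, $P_l=1$ and all the other values are zero. Its component in $\Omega_I$ is divergence free and vanishes at $y$. On the fibre over $y$ it is the generator $v(\vartheta)\partial_\vartheta$ of a shear, so $v$ has exactly one zero. On that fibre the invariance equation reads $\partial_\vartheta(v\chi)=0$. Hence $v\chi=0$, and $\chi$ vanishes on the fibre. The constant belonging to the component is $\int\chi(y,\vartheta)\,d\vartheta=0$.

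Thus $\nu$ is carried by $\Omega_{\{1,\dots,n\}}$, and is a multiple of $\mu$ on each of its components. Each component is invariant under positive dilations of $r$, and the lemma follows. □

We now combine the two classifications. Put $\Omega^{(j)}=\{2^j\le1+W<2^{j+1}\}$ for $j\ge0$.

**(3.13) Theorem:** Let $\nu_k$ be almost invariant with defects $\eta_k$. Let $0<\beta\le2$ and $\beta<d$. Then there is a $C$ such that
$$\nu_k(\Omega^{(j)})\le C(4^j\eta_k)^{\beta/2}\quad\text{for all }j\text{ and }k .$$

*Proof:* Write $v_j=\nu_k(\Omega^{(j)})$, suppressing $k$. Let $w(t)=\min(2^t,2^{-\beta t})$, so that $w(t+t')\ge w(t)w(t')$. In the manner of Pólya, call $j$ a *peak* if $v_j>0$ and $v_iw(i-j)\le v_j$ for all $i$. For any $j$, the maximum over $i$ of $v_iw(i-j)$ is attained. By the inequality for $w$, each maximizer is a peak.

*Distant peaks have small mass.* We claim that there is a $J$, independent of $k$, such that every peak $j\ge J$ satisfies

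(3.14) $$v_j\le J\,4^j\eta_k .$$

Otherwise there is a sequence of pairs $(k,j)$ such that $j$ is a peak of $\nu_k$, $j\to\infty$ and $4^j\eta_k/v_j\to0$. Put $\sigma=2^{j/2}$. For each $l$, consider the measures
$$\varphi\mapsto v_j^{-1}\int\varphi_\sigma\,d\nu_k$$
on $\Omega^\circ\times P^1$. They are locally bounded because $j$ is a peak. Along a subsequence they converge vaguely to measures $\nu^l$ with a common projection $\nu$. This projection satisfies

(3.15) $$\nu(\tfrac12<W<4)\ge1,\qquad\nu(R/2<W<4R)\le CR^\beta\quad(R\ge1).$$

Since $\int\sigma^4D_k^2\,dp/v_j\to0$, we may also assume that $\sigma^2D_k(e)/\sqrt{v_j}\to0$ for $p$-almost every $e$. For each test function we have $\nu_k(\varphi_\sigma\ne0)\le Cv_j$. Hence (3.4) gives, for these $e$,
$$\frac{\sigma^2}{v_j}\int(\varphi_\sigma\circ T_e-\varphi_\sigma)\,d\nu_k\to0 .$$
Using two distinct such values $e,e'$ in (3.9), we obtain $\int U\varphi\,d\nu^l=\int V\varphi\,d\nu^l=0$. Since $\beta<d$, Lemma (3.10) contradicts (3.15). This proves (3.14).

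*Nearby peaks have small mass.* Let $b_k=\max_jv_j2^{-\beta j}\le1$. If the theorem fails, then $b_k/\eta_k^{\beta/2}\to\infty$ along a subsequence. Since $\beta\le2$, it follows that $\eta_k/b_k\to0$.

Given $j$, take a peak $i$ with $v_j\le v_iw(i-j)$. If $i<J$, then $v_j\le Cb_k2^{-j}$. If $i\ge J$, then (3.14) gives
$$v_i\le\min(1,J4^i\eta_k)\le(J4^i\eta_k)^{\beta/2},$$
and so $v_j\le C2^{\beta j}\eta_k^{\beta/2}$. In both cases
$$v_j/b_k\le C2^{-j}+o(1)\,2^{\beta j},$$
where $o(1)$ is uniform in $j$.

This inequality shows that the indices at which $b_k$ is attained stay bounded. It also shows that, along a subsequence, $\nu_k/b_k$ converges vaguely on $\Omega$ to a finite nonzero measure. We may assume that the lifts to the graphs $[\xi]=[r_l:u_l]$ converge too, and that $D_k(e)/\sqrt{b_k}\to0$ for $p$-almost every $e$.

By (3.4) with $\sigma=1$, the limits are invariant under the lifts of $T_e$ for these $e$. This contradicts Lemma (3.7). □

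Applying Theorem (3.13) to the measures of Lemma (3.6), and summing over $2^j\le1+R$, we obtain (3.2). The proof of Theorem (3.1) is now complete.

## 4. THE FREQUENCY OF GOOD DIRECTIONS FOR QUADRATIC FUNCTIONS

For quadratics the exponent in Theorem (3.1)(c) is attained, and the long-run behavior of the algorithm changes with the dimension.

**(4.1) Theorem:** Suppose that (1.8) holds and that $f$ is quadratic. For almost every $z_0$, the following statements hold with probability one.

(a) If $n\le5$, then $\Gamma_k(\rho)=k^{(5-n)/4+o(1)}$ for all sufficiently small $\rho>0$, where the threshold may depend on the run. In particular, $\limsup\cos\theta_k>0$ if $n\le4$.

(b) If $n\ge6$, then $\cos\theta_k\to0$.

*Proof:* We keep Convention (2.18). The points $\pi(S_i)$ now form a Markov chain on $\Omega$ with invariant measure $\mu$. Let $\bar q_i$ be their densities relative to $\mu$. Then $\bar q_{i+1}=\mathcal P\bar q_i$, where
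$$\mathcal Pq=\int q\circ T_e^{-1}\,dp(e),\qquad\mathcal P1=1 .$$
Choose a set $E=\{W\le R_0\}$ such that $\bar q_0\le C\mathbf 1_E$.

(a) Put $\phi_0=\mathbf 1_E$ and $\phi_{i+1}=(1-\mathbf 1_E)\mathcal P\phi_i$. These functions describe the chain started with density $\mathbf 1_E$ and stopped when it next visits $E$. Induction on the partial sums gives $\sum_i\phi_i\le1$. The density at the next visit is therefore $\mathbf 1_E\,\mathcal P\sum_i\phi_i\le\mathbf 1_E$.

It follows that the density of our chain at each successive visit to $E$ is at most $C\mathbf 1_E$. Each excursion, whether or not it ends, thus spends an expected time of at most $CR^d$ in $\{W\le R\}$.

Take $R=C\sqrt{k\log k}$ as in Lemma (2.20). Suppose that $\max_{i\le k}W_i\le R$ and that $E$ is visited at most $\ell$ times up to time $k$. Then the first $\ell$ excursions spend at least $k$ steps in $\{W\le R\}$. This has probability at most $C\ell R^d/k$.

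For $n\le4$, take $\ell=\lfloor k^{1-d/2-\varepsilon}\rfloor$ and apply the Borel–Cantelli lemma along $k=2^j$. Since $1-d/2=(5-n)/4$, relation (2.6) gives the lower bound for small $\rho$. For $n=5$ the lower bound is trivial. The upper bound is Theorem (3.1)(c).

(b) For $k\ge2$ let
$$G_k=\sum_{i\ge0}(1-1/k)^i\,\bar q_i .$$
This function is bounded and integrable, and $G_k-(1-1/k)\mathcal PG_k=\bar q_0$. Put $I_k=\int G_k\bar q_0\,d\mu>0$. Since $T_e$ preserves $\mu$,
$$\iint(G_k\circ T_e^{-1}-G_k)^2\,d\mu\,dp(e)=2\int G_k(G_k-\mathcal PG_k)\,d\mu\le2I_k .$$
By (3.5), the probability measures $G_k^2\mu/\!\int G_k^2\,d\mu$ are almost invariant with defects $2I_k/\!\int G_k^2\,d\mu$.

As $d>2$, Theorem (3.13) applies with $\beta=2$. It gives
$$\int_{\Omega^{(j)}}G_k^2\,d\mu\le C4^jI_k .$$
By the Schwarz inequality, $I_k^2\le C\int_EG_k^2\,d\mu\le CI_k$. So $I_k$ is bounded, and hence so is $\int_{\Omega^{(j)}}G_k\,d\mu$ for each $j$.

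Letting $k\to\infty$, we see that the expected number of visits to each $\Omega^{(j)}$ is finite. Thus $W_k\to\infty$ almost surely, and (b) follows from (2.6). □

If a quadratic has repeated eigenvalues, the run stays in the span of the components of $z_0$ in the eigenspaces. Theorems (3.1) and (4.1) then hold with $n$ replaced by the number of distinct eigenvalues, provided that this number is at least two.

## Conclusion

Under (1.8), a line search of fixed precision leaves the Fletcher–Reeves algorithm with $k^{1/2+o(1)}$ correct digits after $k$ iterations, or $k^{3/4+o(1)}$ in two variables. These exponents do not depend on the precision, on the error law or on the condition number.

The searches are not poor ones by the standard of [1]. By (2.4) and Theorem (3.1)(b), they pass the angle test in Theorem (1.6), with any fixed tolerance, at all iterations outside a set of density zero. The loss comes from accumulation, and it disappears when the errors are summable.

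Several questions remain. The results are asymptotic, and we have not estimated how the onset of the slow rate depends on $\delta$. The proofs use independence, so they do not cover a deterministic search such as the Armijo procedure of [1], whose error depends on the state. We have not decided whether (1.7) holds infinitely often when $n=5$, nor whether Theorem (4.1) extends to nonquadratic functions.
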